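\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,algorithm,algorithmic}
\usepackage[round,semicolon]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vx}{\bm{x}}
\newcommand{\gO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\Reg}{\mathrm{Reg}_T}
\newcommand{\one}{\mathbf{1}}

\title{Test-Aided Online Multi-Kernel Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online multi-kernel learning (MKL) aims to predict $T$ labels nearly as well as the best function built from a dictionary of $N$ kernels. For convex Lipschitz losses, existing random feature methods offer two options: use all kernels and spend about $NT$ features per round, or select a few kernels and accept regret of order $\sqrt{NT}$. This paper obtains the optimal regret $\gO(\sqrt{T\ln N})$, with high probability, using only $\tO(T+N)$ features per round. Every kernel is monitored by a cheap sequential test, and the test outcomes decide how one shared pool of features is filled. For smooth losses, including the square loss, a refinement lowers the cost to $\tO(\sqrt T+N)$. Lower bounds show that, among methods that access the data through random features, both algorithms are optimal up to logarithmic factors along the whole trade-off between regret and cost.
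\end{abstract}

\section{Introduction}
Kernel methods are a standard way to learn a nonlinear function from samples $\{(\vx_t,y_t)\}_{t=1}^T$. When the samples arrive sequentially, the random features of \citet{Rahimi2007} keep the model at a fixed size \citep{Lu2016}. Since a suitable kernel is seldom known in advance, online multi-kernel learning (MKL) works with a dictionary of $N$ kernels. Raker \citep{Shen2019} trains a model with $D$ features for each kernel. Its regret is about $\sqrt{T\ln N}+T/\sqrt D$, so it needs about $NT$ features per round to reach the optimal rate. For the square loss, \citet{Rokhlin2025} obtain expected regret $\tO(\sqrt T)$ with $N\sqrt T$ features per round. Throughout, $\tO$ hides polylogarithmic factors in $N$, $T$ and the inverse failure probability.

The usual way to avoid the factor $N$ in the cost is to evaluate only a subset of the kernels. \citet{Ghari2020,Ghari2021} choose the subset with a feedback graph. The latter paper reports regret $\gO(T^{3/4})$ for SFG-MKL, which uses $M$ kernels per round. For SFG-MKL-R, which may use all $N$, its main bound is of order $\sqrt{NT\ln N}$. Later, \citet{LiLiao2022b} and \citet{Li2024} reached $\tO(\sqrt{NT}+T/\sqrt D)$ with one or two kernels per round. In these bounds, saving a factor $N$ in computation costs a factor $\sqrt N$ in regret.

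This paper shows that the loss in regret can be avoided. Detecting that a kernel would be useful takes far fewer features than predicting accurately with it. Each kernel is therefore watched by a sequential test, and predictions come from a single pool of features drawn according to the test outcomes. The resulting algorithm, Test-Aided MKL (TA-MKL), has regret $\gO(\sqrt{T\ln N})$ with $\tO(T+N)$ features per round. For smooth losses, a variant with reserve features (TA-MKL-R) needs only $\tO(\sqrt T+N)$. Both compete with combinations of kernels as well as with single kernels. For a general budget the guarantees are those in Table~\ref{tab}, and matching lower bounds are proved for both.

\begin{table}[h]
\caption{Guarantees with at most $B$ feature evaluations per round. Logarithmic factors are omitted, and the constants of the loss and the comparator norm are fixed.}
\label{tab}
\centering\small
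\begin{tabular}{llll}
\toprule
Algorithm & Loss & Regret & $B$ for regret $\sqrt T$\\
\midrule
Raker \citep{Shen2019} & Lipschitz & $\sqrt T+T\sqrt{N/B}$ & $NT$\\
SFG-MKL-R \citep{Ghari2021} & Lipschitz & $\sqrt{NT}+T\sqrt{N/B}$ & not reached\\
\citet{LiLiao2022b,Li2024} & Lipschitz & $\sqrt{NT}+T/\sqrt B$ & not reached\\
\citet{Rokhlin2025} & square & $\sqrt T+NT/B$ & $N\sqrt T$\\
\midrule
TA-MKL (Theorem~\ref{th:main}) & Lipschitz & $\sqrt T+T/\sqrt B+\sqrt{NT/B}$ & $T+N$\\
TA-MKL-R (Theorem~\ref{th:smooth}) & smooth & $\sqrt T+T/B+\sqrt{NT/B}$ & $\sqrt T+N$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}
In round $t$ the learner receives $\vx_t\in\R^d$, predicts $\hat y_t\in\R$, observes $y_t$ and pays $\ell_t(\hat y_t)$. The function $\ell_t=\mathcal L(\cdot,y_t)$ is convex and $L$-Lipschitz. Let $\mathbb H_i$ be the reproducing kernel Hilbert space of the kernel $\kappa_i$. For a given radius $U$, the benchmark class is
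\[
\mathcal F_U=\Big\{\sum_{i=1}^N f_i:\ f_i\in\mathbb H_i,\ \sum_{i=1}^N\|f_i\|_{\mathbb H_i}\le U\Big\}.
\]
Let $f^*$ minimize $\sum_t\ell_t(f(\vx_t))$ over $\mathcal F_U$. The regret is
\[
\Reg=\sum_{t=1}^T\ell_t(\hat y_t)-\sum_{t=1}^T\ell_t(f^*(\vx_t)).
\]
\citet{Ghari2021} penalize the norm instead of constraining it. Their bounds depend on a constant $C$ that bounds the absolute sum of the coefficients of a single-kernel comparator, and that comparator lies in $\mathcal F_C$.

The kernels are continuous and shift-invariant, with $\kappa_i(\vx,\vx)=1$. A \emph{feature} of $\kappa_i$ is the random function $z(\vx)=\cos(\bm\psi^\top\vx+b)$, where $\bm\psi$ follows the spectral measure of $\kappa_i$ and $b$ is uniform on $[0,2\pi]$. Denote its law by $\pi_i$. The analysis uses three properties \citep{Rahimi2007}:
\begin{equation}\label{eq:rf}
|z|\le1,\qquad z\text{ and }-z\text{ have the same law},\qquad
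\kappa_i(\vx,\vx')=2\E_{\pi_i}[z(\vx)z(\vx')].
\end{equation}
The cost of a round is the number of values $z(\vx_t)$ computed in it.

Put $g_t=-\ell_t'(\hat y_t)/L\in[-1,1]$, where $\ell_t'$ is a subgradient. Define the \emph{alignment} of $\kappa_i$ on the rounds $[s,e]$ as
$A_i(s,e)=\|\sum_{t=s}^e g_t\kappa_i(\vx_t,\cdot)\|_{\mathbb H_i}$.
Convexity and the reproducing property give
\begin{equation}\label{eq:lin}
\Reg\le L\sum_{t=1}^T g_t\big(f^*(\vx_t)-\hat y_t\big),\qquad
\sum_{t=1}^T g_tf^*(\vx_t)\le U\max_i A_i(1,T).
\end{equation}
For a feature $z$, define the partial sums and their running maximum by
\[
S_{s,e}(z)=\sum_{t=s}^e g_tz(\vx_t),\qquad
\bar S_{s,e}(z)=\max_{s-1\le t\le e}S_{s,t}(z)\in[0,T],
\]
where the empty sum is zero. By \eqref{eq:rf},
\begin{equation}\label{eq:align}
A_i(s,e)^2=2\E_{\pi_i}[S_{s,e}^2]=4\E_{\pi_i}[\max(S_{s,e},0)^2]\le4\E_{\pi_i}[\bar S_{s,e}^2].
\end{equation}
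Here and below, $\E_{\pi_i}$ integrates over $z$ with the sequence $g$ held fixed.

\section{Online Multi-Kernel Learning with Sequential Tests}
This section first builds a test that detects a large alignment. It then uses the tests to select features and states the regret bound.

\subsection{Test Construction}
Fix a threshold $\Delta\in[1,T/16]$ and a failure probability $\delta\in(0,1)$, and let $\lambda=\lceil8\ln(5NT/\delta)\rceil$. An alignment of order $\Delta$ may come from many features with sums near $\Delta$, or from a few features with much larger sums. Rare features require a large sample, but their large sums can be recognized from a small fraction of the rounds. The test balances these two effects at each scale, in the manner of Levin's work investment strategy \citep{Levin1987}.

Call $k\ge0$ a \emph{level} if $\rho_k:=2^k\Delta\le T$. All sums over $k$ run over levels. Set
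\[
p_k=\min\{1,\,3\lambda T/\rho_k^2\},\qquad Q(u)=\sum_k\rho_k^2\,\one\{u\ge\rho_k\}.
\]
Considering the largest $\rho_k\le u$, if there is one, shows that
\begin{equation}\label{eq:Q}
\tfrac14(u^2-\Delta^2)\le Q(u)\le\tfrac43u^2\qquad(0\le u\le T).
\end{equation}
The test is Algorithm~\ref{alg:test}. Its features are called \emph{probes} and are never used for prediction. The rounds during which a test runs form its \emph{window}. A window ends when the test fires or is abandoned.

\begin{algorithm}[h]
\caption{Test for kernel $\kappa_i$, started in round $s$}
\label{alg:test}
\begin{algorithmic}
\STATE \textbf{Initialize:} for each level $k$, draw $\lambda4^k$ independent probes from $\pi_i$, each with a counter at $0$.
\FOR{$t=s,s+1,\dots$, once $g_t$ is known}
\STATE Select each level-$k$ probe $z$ independently with probability $p_k$. If it is selected, add $g_tz(\vx_t)/p_k$ to its counter.
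\STATE Permanently mark each level-$k$ probe whose counter is at least $4\rho_k$.
\STATE If at least $9\lambda$ probes are marked in total, \emph{fire} and stop.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:test}
Let the data be fixed in advance. Suppose that a learner runs at most one test per kernel at a time and uses the tests only through their firing times. With probability at least $1-\delta/10$:
\begin{enumerate}
\item[(a)] every window $[s,e]$ of every kernel $\kappa_i$ satisfies $A_i(s,e)\le91\Delta$;
\item[(b)] if that window ends by firing, then $\E_{\pi_i}[Q(\bar S_{s,e}/3)]\ge4\Delta^2$;
\item[(c)] at most $6\lambda^3NT/\Delta^2+\lambda$ probes are evaluated in each round.
\end{enumerate}
\end{lemma}
\begin{proof}
The argument is given in Appendix~\ref{ap:test}.
\end{proof}
For $\Delta$ near $\sqrt T$, monitoring a kernel thus costs only polylogarithmically many features per round.

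\subsection{Feature Selection}
Kernel $\kappa_i$ has a weight $w_i$, which doubles whenever its test fires, as in iterative reweighting \citep{Clarkson1995}. Time is divided into \emph{phases}. A phase that starts with total weight $W$ is \emph{complete} once the total weight reaches $2W$. A window of $\kappa_i$ has \emph{mass} $w_i/W$, with $w_i$ taken when the window opens. At that moment the kernel adds features to a common pool in proportion to this mass. These features stay until the phase ends, even if the window ends earlier.

Pool member $j$ consists of a feature $z_j$, a coefficient $c_j>0$, and two numbers $S_j,\bar S_j$ that start at zero. The prediction and the update are
\begin{align}
\hat y_t&=U\eta\sum_{j\in\text{pool}}c_j(2S_j-\bar S_j)z_j(\vx_t),\qquad \eta=1456/\Delta,\label{eq:pred}\\
S_j&\leftarrow S_j+g_tz_j(\vx_t),\qquad \bar S_j\leftarrow\max\{\bar S_j,S_j\}.\label{eq:upd}
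\end{align}
The factor $2S_j-\bar S_j$ comes from the pathwise Doob inequality of \citet{Acciaio2013}, which is used in the following form.

\begin{lemma}\label{lem:doob}
Let $S_0=0$, $|S_t-S_{t-1}|\le1$ and $\bar S_t=\max_{0\le r\le t}S_r$. Then
\[
\sum_{t=1}^\tau(2S_{t-1}-\bar S_{t-1})(S_t-S_{t-1})\ge\bar S_\tau^2/4-\tau .
\]
\end{lemma}
\begin{proof}
Let $V(s,m)=s^2/2+(m-s)^2/2\ge m^2/4$ and $u=S_t-S_{t-1}$. Then
\[
V(S_t,\bar S_t)\le V(S_t,\bar S_{t-1})=V(S_{t-1},\bar S_{t-1})+(2S_{t-1}-\bar S_{t-1})u+u^2 .
\]
Summing over $t$ gives the claim.
\end{proof}
A pool member is thus credited with the largest sum it ever reached, regardless of when the test of its kernel fires. Algorithm~\ref{alg:main} collects the steps.

\begin{algorithm}[h]
\caption{Test-Aided Online Multi-Kernel Learning (TA-MKL)}
\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Input:} kernels $\kappa_1,\dots,\kappa_N$ and parameters $T,L,U,\Delta,\delta$.
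\STATE \textbf{Initialize:} $w_i=1$ for all $i$, and $n=4\lambda^2T^2/\Delta^2$.
\FOR{$t=1,\dots,T$}
\STATE If $t=1$ or a phase was just completed, start a phase: set $W=\sum_iw_i$, empty the pool and abandon all tests.
\FOR{each kernel $\kappa_i$ without a running test}
\STATE Start a new test for $\kappa_i$ (Algorithm~\ref{alg:test}).
\STATE Add $\mathrm{Poisson}(nw_i/W)$ independent features from $\pi_i$ to the pool, with coefficient $1/n$.
\ENDFOR
\STATE Receive $\vx_t$, predict by \eqref{eq:pred}, compute $g_t$ and update by \eqref{eq:upd}.
\STATE Advance all tests, and double $w_i$ for each test that fires.
\STATE If $\sum_iw_i\ge2W$, declare the phase complete.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Regret Analysis}
The guarantee rests on three assumptions.\\
\textbf{(as1)} Each $\ell_t$ is convex and $L$-Lipschitz on $\R$.\\
\textbf{(as2)} The kernels are continuous and shift-invariant, with $\kappa_i(\vx,\vx)=1$.\\
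\textbf{(as3)} The data sequence is arbitrary, but does not depend on the learner's random choices.

A loss that is convex and Lipschitz only on $[-U,U]$ is also covered. Write $[v]$ for the projection of $v$ onto that interval, run the algorithm on $\ell_t([v])+L|v-[v]|$, and output $[\hat y_t]$.

\begin{theorem}\label{th:main}
Under (as1)--(as3), for any $\Delta\in[1,T/16]$, with probability at least $1-\delta$ TA-MKL satisfies
\[
\Reg\le91\,LU\Big(\Delta\log_2(4N)+\frac{144\,T}{\Delta}\Big)
\]
and evaluates at most $(37\lambda^2T^2+6\lambda^3NT)/\Delta^2$ features in each round.
\end{theorem}
\begin{proof}
The argument is given in Appendix~\ref{ap:main}.
\end{proof}
The idea is that each complete phase adds only $\gO(\Delta)$ to the bound on $\max_iA_i(1,T)$. The tests that fired in the phase certify that the pool holds features with large running maxima, and by Lemma~\ref{lem:doob} these features earn the same amount back. What remains is $\gO(\Delta\log(4N))$ for the initial weights and $\gO(\eta T)$ for the step size.

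For $N\ge2$ and $T\ge\max\{128,\log_2(4N)\}$, the choice $\Delta=\sqrt{T/\log_2(4N)}$ gives
\[
\Reg=\gO\big(LU\sqrt{T\ln N}\big)\quad\text{with}\quad\tO(T+N)\text{ features per round.}
\]
The regret has no factor of $\ln T$, and neither bound depends on $d$ or on the bandwidths of the kernels. The next section reduces the term $T$ in the cost when the loss is smooth.

\section{Online Multi-Kernel Learning with Reserve Features}
Consider the additional assumption\\
\textbf{(as4)} Each derivative $\ell_t'$ is $\beta$-Lipschitz, where $\beta>0$.\\
The square loss with $|y_t|\le U$ is covered with $L=4U$ and $\beta=2$: extend $(v-y_t)^2$ linearly beyond $|v-y_t|=2U$ and output $[\hat y_t]$.

Under (as4), a much smaller pool represents the features with moderate sums well. It can still miss rare features with very large sums. Those are sought in a large \emph{reserve}, whose members are evaluated only occasionally. Let $\rho_*$ be the largest $\rho_k$ not exceeding $\sqrt{T\Delta}$. Keep $n=4\lambda^2T^2/\Delta^2$, and put
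\[
n'=600\lambda^2\Big(1+\frac{\beta U}{L}\Big)\frac T\Delta,\qquad
J=\big\lceil100\,n\Delta^2/\rho_*^2\big\rceil .
\]

\begin{algorithm}[h]
\caption{TA-MKL with Reserve Features (TA-MKL-R)}
\label{alg:res}
\begin{algorithmic}
\STATE Run Algorithm~\ref{alg:main} with the following changes.
\STATE 1. When a window of $\kappa_i$ with mass $m$ opens, add $\mathrm{Poisson}(n'm)$ features from $\pi_i$ to the pool, with coefficient $1/n'$. Independently, add $\mathrm{Poisson}(nm)$ features from $\pi_i$ to the reserve.
\STATE 2. Track and mark each reserve feature like a probe at the level of $\rho_*$. These marks do not count toward any test.
\STATE 3. When a reserve feature is marked, \emph{promote} it: from the next round it is a pool member with coefficient $4/n$ and $S_j=\bar S_j=0$. Make at most $J$ promotions per phase, breaking ties arbitrarily.
\STATE 4. Empty the reserve along with the pool when a phase starts.
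\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:smooth}
Under (as1)--(as4), for any $\Delta\in[1,T/16]$, with probability at least $1-\delta$ TA-MKL-R satisfies
\[
\Reg\le91\,LU\Big(\Delta\log_2(4N)+\frac{720\,T}{\Delta}\Big),
\]
and the number of features it evaluates in each round is
\[
\gO\Big(\lambda^2\Big(1+\frac{\beta U}L\Big)\frac T\Delta+\frac{\lambda^3T^2}{\Delta^3}+\frac{\lambda^3NT}{\Delta^2}\Big).
\]
\end{theorem}
\begin{proof}
The argument is given in Appendix~\ref{ap:smooth}.
\end{proof}
For fixed $\beta U/L$, the choice $\Delta=\sqrt{T/\log_2(4N)}$ now gives regret $\gO(LU\sqrt{T\ln N})$ with $\tO(\sqrt T+N)$ features per round. The last two rows of Table~\ref{tab} follow by increasing $\Delta$ from this value until the cost fits the budget. In that range $T^2/\Delta^3\le\lambda T/\Delta$. If $\Delta$ would exceed $T/16$, predicting zero already meets the stated bound.

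\textbf{Computational Complexity.} Probes and reserve features need only be generated when they are first selected, and the selected indices can be found by geometric skipping. Suppose that drawing or evaluating a feature takes time $\gO(d)$ and that drawing a scalar random variable takes constant time. A round with $B$ evaluations then takes time $\tO(dB+N)$. No past datum is stored. The memory is at most $\tO(dNT^2/\Delta^2)$, comparable to keeping $T^2/\Delta^2$ features per kernel, so no saving in memory is claimed.

\textbf{Comparison with Subset Selection.} The bound for SFG-MKL-R \citep[Theorem~4]{Ghari2021} contains terms of order $\eta^{-1}\ln N$ and $\eta NT$ in its learning rate $\eta$. It is therefore of order at least $\sqrt{NT\ln N}$, and a round may evaluate all $ND$ features. Theorem~\ref{th:main} removes the factor $\sqrt N$ from the regret and makes the cost additive in $N$. Compared with \citet{LiLiao2022b} and \citet{Li2024} at the same budget $B$, it replaces $\sqrt{NT}$ by $\sqrt T+\sqrt{NT/B}$, up to logarithms. On the other hand, \citet{Li2024} allow a separate radius for each kernel, whereas one radius is used here.

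\section{Lower Bounds}
Call a learner \emph{feature-based} if it accesses $\vx_t$ only during round $t$, and only by evaluating features in the supports of $\pi_1,\dots,\pi_N$. It may choose them adaptively, before or after seeing $y_t$, and may output any real prediction. All methods in Table~\ref{tab} are of this type. \citet{Livni2017} study learning from feature evaluations for a single kernel. Lower bounds for other resources, namely kernel evaluations and stored examples, are due to \citet{CesaBianchi2015} and \citet{LiLiao2022a}.

Let $H$ be the Huber function, with $H(u)=u^2/2$ for $|u|\le1$ and $H(u)=|u|-1/2$ otherwise. Part (b) below adapts the standard argument for bandits and limited advice \citep{Auer2002,Seldin2014}.

\begin{theorem}\label{th:lower}
Let $U=1$. For every $N$ and $T$ there is a dictionary satisfying (as2) on which the worst-case expected regret of a feature-based learner obeys the following bounds.
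\begin{enumerate}
\item[(a)] If the learner evaluates at most $D$ features of $\kappa_1$ per round, where $1\le D\le T$, the regret is at least $T/(16\sqrt D)$ for the loss $|v-y|$, and at least $T/(128D)$ for the loss $H(v-y)$.
\item[(b)] If it evaluates features of at most $M\le N/8$ kernels per round, the regret is at least $\min\{T/4,\frac18\sqrt{NT/M}\}$ for a loss satisfying (as1) and (as4) with $L=2$ and $\beta=1$.
\end{enumerate}
\end{theorem}
\begin{proof}
The argument is given in Appendix~\ref{ap:lower}.
\end{proof}

A learner with budget $B$ uses at most $B$ features of $\kappa_1$ and at most $B$ kernels. Hence, for $\sqrt T\le R<T/4$, guaranteeing expected regret $R$ requires
\[
B=\Omega\Big(\frac{T^2+NT}{R^2}\Big)\ \text{ for Lipschitz losses},\qquad
B=\Omega\Big(\frac TR+\frac{NT}{R^2}\Big)\ \text{ for smooth losses}.
\]
Theorems~\ref{th:main} and~\ref{th:smooth}, with $\Delta$ proportional to $R/\log_2(4N)$, match both bounds up to logarithms whenever $R$ exceeds a large constant times $\sqrt{T\log_2(4N)}$. To obtain a hard budget and a bound in expectation, take $\delta=T^{-2}$ and predict zero from the moment the budget would be exceeded or the pool coefficients would sum to more than $45$. Neither happens on the events used in the proofs. Off those events $|\hat y_t|=\gO(UT)$, which adds only $\gO(LU)$ to the expected regret. The rate $\sqrt{T\ln N}$ itself cannot be improved at any cost, since the problem contains prediction with expert advice \citep[Section~3.7]{CesaBianchi2006}.

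Theorem~\ref{th:lower} also separates TA-MKL from subset selection. A method that selects $M$ kernels and evaluates $D$ features of each needs $M=\Omega(NT/R^2)$ and $D=\Omega(T^2/R^2)$ for Lipschitz losses. At $R=\gO(\sqrt{T\ln N})$ its cost is $MD=\Omega(NT/\ln^2N)$, however the subset is chosen.

\section{Conclusion}
Separating the detection of useful kernels from prediction makes the cost of online MKL additive in the size of the dictionary. The optimal regret $\gO(\sqrt{T\ln N})$ is attained with $\tO(T+N)$ features per round for Lipschitz losses and $\tO(\sqrt T+N)$ for smooth losses. Both trade-offs are tight up to logarithms for feature-based learners on worst-case, high-dimensional dictionaries. This does not exclude faster methods that exploit special kernels or low dimension. The results are theoretical: the constants are large, and practical performance has not been tested.

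\begin{thebibliography}{99}\small
\bibitem[Acciaio et~al.(2013)]{Acciaio2013} B.~Acciaio, M.~Beiglb\"ock, F.~Penkner, W.~Schachermayer and J.~Temme. A trajectorial interpretation of Doob's martingale inequalities. \emph{Ann. Appl. Probab.}, 23(4), 2013.
\bibitem[Auer et~al.(2002)]{Auer2002} P.~Auer, N.~Cesa-Bianchi, Y.~Freund and R.~Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM J. Comput.}, 32(1), 2002.
\bibitem[Ben-Eliezer et~al.(2020)]{BenEliezer2020} O.~Ben-Eliezer, R.~Jayaram, D.~Woodruff and E.~Yogev. A framework for adversarially robust streaming algorithms. \emph{PODS}, 2020.
\bibitem[Cesa-Bianchi and Lugosi(2006)]{CesaBianchi2006} N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
\bibitem[Cesa-Bianchi et~al.(2015)]{CesaBianchi2015} N.~Cesa-Bianchi, Y.~Mansour and O.~Shamir. On the complexity of learning with kernels. \emph{COLT}, 2015.
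\bibitem[Clarkson(1995)]{Clarkson1995} K.~Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{J. ACM}, 42(2), 1995.
\bibitem[Freedman(1975)]{Freedman1975} D.~Freedman. On tail probabilities for martingales. \emph{Ann. Probab.}, 3(1), 1975.
\bibitem[Ghari and Shen(2020)]{Ghari2020} P.~M. Ghari and Y.~Shen. Online multi-kernel learning with graph-structured feedback. \emph{ICML}, 2020.
\bibitem[Ghari and Shen(2021)]{Ghari2021} P.~M. Ghari and Y.~Shen. Graph-aided online multi-kernel learning. arXiv:2102.04690, 2021. Statements are quoted from this version. A journal version is in \emph{JMLR}, 24(21), 2023.
\bibitem[Langford and Shawe-Taylor(2002)]{Langford2002} J.~Langford and J.~Shawe-Taylor. PAC-Bayes \& margins. \emph{NIPS}, 2002.
\bibitem[Levin(1987)]{Levin1987} L.~Levin. One-way functions and pseudorandom generators. \emph{Combinatorica}, 7(4), 1987.
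\bibitem[Li and Liao(2022a)]{LiLiao2022a} J.~Li and S.~Liao. Worst-case regret analysis of computationally budgeted online kernel selection. \emph{Machine Learning}, 111, 2022.
\bibitem[Li and Liao(2022b)]{LiLiao2022b} J.~Li and S.~Liao. Improved regret bounds for online kernel selection under bandit feedback. \emph{ECML PKDD}, 2022. arXiv:2303.05018.
\bibitem[Li et~al.(2024)]{Li2024} J.~Li, Z.~Wu, Z.~Xu and I.~King. On the necessity of collaboration for online model selection with decentralized data. arXiv:2404.09494, 2024.
\bibitem[Livni et~al.(2017)]{Livni2017} R.~Livni, D.~Carmon and A.~Globerson. Learning infinite layer networks without the kernel trick. \emph{ICML}, 2017.
\bibitem[Lu et~al.(2016)]{Lu2016} J.~Lu, S.~Hoi, J.~Wang, P.~Zhao and Z.-Y. Liu. Large scale online kernel learning. \emph{JMLR}, 17, 2016.
\bibitem[Oliveira(2016)]{Oliveira2016} R.~I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. \emph{Probab. Theory Related Fields}, 166, 2016.
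\bibitem[Rahimi and Recht(2007)]{Rahimi2007} A.~Rahimi and B.~Recht. Random features for large-scale kernel machines. \emph{NIPS}, 2007.
\bibitem[Rokhlin and Gurtovaya(2025)]{Rokhlin2025} D.~Rokhlin and O.~Gurtovaya. Random feature-based double Vovk--Azoury--Warmuth algorithm for online multi-kernel learning. arXiv:2503.20087, 2025.
\bibitem[Seldin et~al.(2014)]{Seldin2014} Y.~Seldin, P.~Bartlett, K.~Crammer and Y.~Abbasi-Yadkori. Prediction with limited advice and multiarmed bandits with paid observations. \emph{ICML}, 2014.
\bibitem[Shen et~al.(2019)]{Shen2019} Y.~Shen, T.~Chen and G.~Giannakis. Random feature-based online multi-kernel learning in environments with unknown dynamics. \emph{JMLR}, 20, 2019.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:test}}\label{ap:test}
Let $K\le\log_2T+1$ be the number of levels. The definition of $\lambda$ and the inequality $\lambda^2\le3e^{\lambda/2}$ give
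\begin{equation}\label{eq:num}
K+2\le\lambda,\qquad \sum_k\rho_k^2\le\tfrac43T^2,\qquad \lambda^2NT^3e^{-\lambda}\le\delta/200 .
\end{equation}
If $X$ is a sum of independent Bernoulli variables and $\mu=\E X$, then $\E e^{\pm X}\le\exp((e^{\pm1}-1)\mu)$. Therefore
\begin{equation}\label{eq:chern}
\Pr(X\ge2\mu+\lambda)\le e^{-\lambda},\qquad \Pr(X\le\mu/2-\lambda)\le e^{-\lambda}.
\end{equation}

\emph{Accuracy of the counters.} By the inequality of \citet{Freedman1975}, a martingale that starts at zero, has increments bounded by $c$ and has total conditional variance at most $V$ reaches absolute value $\rho$ with probability at most $2\exp(-\rho^2/(2V+2c\rho/3))$.

Consider a level-$k$ probe $z$ with $p_k<1$. Its selection in round $t$ is decided by a fresh coin after $g_t$ is known. Its counter minus $S_{s,t}(z)$, stopped at the end of the window, is thus a martingale with $c=1/p_k$ and $V=T/p_k$. Since $\rho_k\le T$, this error reaches $\rho_k$ in absolute value with probability at most
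\begin{equation}\label{eq:track}
2\exp\big(-3p_k\rho_k^2/(8T)\big)\le2e^{-\lambda}.
\end{equation}
If $p_k=1$, the error is zero. Suppose from now on that no error reaches its threshold. For a test started in round $s$, let
\[
X_c(t)=\sum_k\#\{\text{level-$k$ probes $z$ with }\bar S_{s,t}(z)\ge c\rho_k\}.
\]
The number of marked probes after round $t$ then lies between $X_5(t)$ and $X_3(t)$.

\emph{Accuracy of the counts.} Independence is obtained by the sketch switching argument of \citet{BenEliezer2020}. Assign separate probes and coins in advance to every pair $(i,s)$, to be used if $\kappa_i$ starts a test in round $s$. Fix $(i,s)$, and consider a modified run with the same random choices in which this one test never fires. Its sequence $g$ is independent of the probes of $(i,s)$. Given that sequence, $X_c(t)$ is a sum of independent Bernoulli variables, and its mean is
\[
\mu_c(t)=\sum_k\lambda4^k\,\pi_i(\bar S_{s,t}\ge c\rho_k)=\frac{\lambda}{\Delta^2}\E_{\pi_i}[Q(\bar S_{s,t}/c)].
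\]
By \eqref{eq:chern}, except with probability $2Te^{-\lambda}$, all $t$ satisfy
\begin{equation}\label{eq:counts}
X_3(t)\le2\mu_3(t)+\lambda,\qquad X_5(t)\ge\mu_5(t)/2-\lambda .
\end{equation}
The true run has the same $g_t$ up to and including the round in which the test fires. Hence \eqref{eq:counts} holds throughout the true window $[s,e]$.

If the test fires in round $e$, then $X_3(e)\ge9\lambda$, so $\mu_3(e)\ge4\lambda$. This is (b).

If $e>s$, the test did not fire in round $e-1$. Thus $X_5(e-1)<9\lambda$ and $\mu_5(e-1)\le20\lambda$. By \eqref{eq:Q}, $\E_{\pi_i}[\bar S_{s,e-1}^2]\le25\cdot81\Delta^2$, and \eqref{eq:align} gives $A_i(s,e-1)\le90\Delta$. This bound is trivial if $e=s$. Round $e$ adds at most $1\le\Delta$ to the alignment, which proves (a).

Given the past, the expected number of probes selected in a round is at most $N\sum_k\lambda4^kp_k\le3\lambda^3NT/\Delta^2$. So (c) follows from \eqref{eq:chern}.

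There are $NT$ pairs $(i,s)$, each with at most $\frac43\lambda T^2$ probes. By \eqref{eq:num}, the total failure probability is at most $(\frac83\lambda NT^3+2NT^2+T)e^{-\lambda}\le\delta/10$. \qed

\section{Proof of Theorem~\ref{th:main}}\label{ap:main}
The proof uses two lemmas, both of which also apply to TA-MKL-R. For a phase $I$, define its \emph{energy} as $E_I=\sum_jc_j\bar S_j^2$, summed over the pool at the end of the phase. The first lemma is deterministic.

\begin{lemma}\label{lem:det}
Suppose that Lemma~\ref{lem:test}(a) holds and that the pool coefficients always sum to at most $C_0$. Suppose also that every complete phase satisfies $\frac43E_I\ge\Delta^2-d_I$ for some $d_I\ge0$. Then
\[
\frac1U\sum_{t=1}^Tg_t\big(f^*(\vx_t)-\hat y_t\big)\le91\Delta\log_2(4N)+C_0\eta T+\frac{273}\Delta\sum_{I\text{ complete}}d_I .
\]
\end{lemma}
\begin{proof}
Let $P$ be the number of complete phases. The total weight at most doubles in a round. A complete phase therefore multiplies it by less than $4$, and a final incomplete phase by less than $2$. Thus $w_i\le2\cdot4^PN$ at the end, and the tests of $\kappa_i$ fire at most $\log_2N+2P+1$ times.

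The windows of $\kappa_i$ partition the rounds, and each ends with a firing or with one of at most $P+1$ phases. By \eqref{eq:lin}, the triangle inequality and Lemma~\ref{lem:test}(a),
\[
\frac1U\sum_tg_tf^*(\vx_t)\le91\Delta\big(\log_2(4N)+3P\big).
\]
Next, apply Lemma~\ref{lem:doob} to every pool member and use \eqref{eq:pred}. Since energies are nonnegative and $3\eta/16=273/\Delta$,
\[
\frac1U\sum_tg_t\hat y_t\ge\eta\sum_I\Big(\frac{E_I}4-C_0|I|\Big)\ge273\Delta P-\frac{273}\Delta\sum_{I\text{ complete}}d_I-C_0\eta T .
\]
On subtracting, the terms in $P$ cancel.
\end{proof}

It remains to bound the energy from below. For an interval $I=[a,e]$, define a measure on pairs (starting round, feature) by
\[
\nu=\sum m\,\delta_s\otimes\pi_i ,
\]
where $\delta_s$ is the point mass at $s$. The sum runs over the windows opened during $I$, and $i$, $s$, $m$ are the kernel, first round and mass of the window. Put $q(s,z)=\bar S_{s,e}(z)$.

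Suppose that $I$ is a phase. The masses of successive windows of one kernel double, and the total weight is below $2W$ at the start of round $e$. Hence
\begin{equation}\label{eq:mass}
\nu\text{ has total mass at most }4 .
\end{equation}
When a window of mass $m$ ends by firing, the total weight grows by $mW$. In a complete phase, the windows that end by firing thus have total mass at least $1$. Running maxima do not decrease after a window ends, so Lemma~\ref{lem:test}(b) gives
\begin{equation}\label{eq:signal}
\sum_k\rho_k^2\,\nu(q\ge3\rho_k)=\int Q(q/3)\,d\nu\ge4\Delta^2\qquad\text{in every complete phase.}
\end{equation}

The second lemma transfers \eqref{eq:signal} to the sampled features. The sequence $g$ depends on those features, so the estimate must hold uniformly in $g$. This is achieved by PAC-Bayesian Gaussian smoothing \citep{Langford2002,Oliveira2016}.

\begin{lemma}\label{lem:sample}
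Fix $r\ge\lambda$ and a nonrandom $g^\circ\in\R^T$. Suppose that whenever a window of $\kappa_i$ with mass $m$ opens, $\mathrm{Poisson}(rm)$ fresh features are drawn from $\pi_i$. Let $\hat\nu$ give mass $1/r$ to each pair $(s,z)$ so drawn during $I$. With probability at least $1-\delta/10$, in every phase $I$ the total mass of $\hat\nu$ is at most $9$, and every level satisfies
\begin{align}
\hat\nu(q\ge\rho_k)&\ge\tfrac12\nu(q\ge3\rho_k)-\epsilon_k,\label{eq:low}\\
\hat\nu(q\ge3\rho_k)&\le2\nu(q\ge\rho_k)+\epsilon_k.\label{eq:up}
\end{align}
Here, with $\|u\|_I^2=\sum_{t\in I}u_t^2$,
\[
\epsilon_k=\frac\lambda r\Big(1+\frac{T\|g-g^\circ\|_I^2}{\rho_k^2}\Big)+17e^{-\lambda}.
\]
\end{lemma}
\begin{proof}
Fix a nonrandom interval $I=[a,e]$ and a nonrandom function $h(s,z)\in\{0,1\}$. The windows opened in round $s$ and their masses are determined before that round. Given the past, the number of features drawn in round $s$ with $h=1$ is Poisson. Conditioning on one round at a time gives
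$\E\exp(\theta r\hat\nu(h)-(e^\theta-1)r\nu(h))=1$ for $\theta=\pm1$. Consequently $\E e^{Y(h)}\le1$ for both
\[
Y(h)=r\big(\tfrac12\nu(h)-\hat\nu(h)\big)\qquad\text{and}\qquad Y(h)=r\big(\hat\nu(h)-2\nu(h)\big).
\]
The second choice with $h=1$ shows that $\hat\nu(1)\le2\nu(1)+1$, except with probability $e^{-\lambda}$.

Now fix a level and write $\rho=\rho_k$. For $\gamma\in\R^I$, let
\[
q_\gamma(s,z)=\max_{s-1\le t\le e}\sum_{\tau=s}^t\gamma_\tau z(\vx_\tau),\qquad h_\gamma=\one\{q_\gamma\ge2\rho\}.
\]
By (as3), $h_\gamma$ is nonrandom. Let $G_u$ be the Gaussian law on $\R^I$ with mean $(u_t)_{t\in I}$ and independent coordinates of variance $\sigma^2=\rho^2/(2\lambda T)$. For each choice of $Y$, Fubini's theorem and Markov's inequality give $\int e^{Y(h_\gamma)}dG_{g^\circ}(\gamma)\le e^\lambda$, except with probability $e^{-\lambda}$. On this event, the change of measure inequality $\int F\,dG\le\mathrm{KL}(G\|G')+\ln\int e^F dG'$ yields
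\begin{equation}\label{eq:pb}
\int Y(h_\gamma)\,dG_u(\gamma)\le\frac{\lambda T\|u-g^\circ\|_I^2}{\rho^2}+\lambda\qquad\text{for all $u$ simultaneously.}
\end{equation}
A union bound over intervals and levels costs at most $T^2(2K+1)e^{-\lambda}\le\delta/10$. We may therefore take $I$ to be an actual phase and $u=g$. By \eqref{eq:mass}, $\nu(1)\le4$ and hence $\hat\nu(1)\le9$.

Write $\gamma=g+\zeta$ with $\zeta\sim G_0$. For each $(s,z)$ we have $q-q_{-\zeta}\le q_\gamma\le q+q_\zeta$. By the exponential maximal inequality for Gaussian sums, each of $q_\zeta$ and $q_{-\zeta}$ is at least $\rho$ with probability at most $\exp(-\rho^2/(2\sigma^2T))=e^{-\lambda}$. Thus, pointwise in $(s,z)$,
\[
\one\{q\ge3\rho\}-e^{-\lambda}\le\int h_\gamma\,dG_g(\gamma)\le\one\{q\ge\rho\}+e^{-\lambda}.
\]
Insert these bounds into \eqref{eq:pb} and divide by $r$. The first choice of $Y$ gives \eqref{eq:low}, with smoothing error at most $(2+9)e^{-\lambda}$. The second gives \eqref{eq:up}, with smoothing error at most $(9+8)e^{-\lambda}$.
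\end{proof}

To prove Theorem~\ref{th:main}, take the events of Lemma~\ref{lem:test} and of Lemma~\ref{lem:sample} with $r=n$ and $g^\circ=0$. By \eqref{eq:num}, $\|g\|_I^2\le T$ and $\Delta\ge1$,
\begin{equation}\label{eq:err}
\sum_k\rho_k^2\epsilon_k\le\frac\lambda n\Big(\frac43+K\Big)T^2+23T^2e^{-\lambda}\le\frac{\Delta^2}4+\frac14\le\frac{\Delta^2}2 .
\end{equation}
In a complete phase, \eqref{eq:Q}, \eqref{eq:low}, \eqref{eq:signal} and \eqref{eq:err} give
\[
\tfrac43E_I=\tfrac43\int q^2\,d\hat\nu\ge\sum_k\rho_k^2\,\hat\nu(q\ge\rho_k)\ge2\Delta^2-\tfrac12\Delta^2\ge\Delta^2 .
\]
Lemma~\ref{lem:det} applies with $C_0=9$ and $d_I=0$. Since $9\eta=91\cdot144/\Delta$, the regret bound follows from \eqref{eq:lin}. The pool has at most $9n=36\lambda^2T^2/\Delta^2$ members, and Lemma~\ref{lem:test}(c) bounds the remaining evaluations. \qed

\section{Proof of Theorem~\ref{th:smooth}}\label{ap:smooth}
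By (as3), $f^*$ is nonrandom, and so is $g_t^\circ=-\ell_t'(f^*(\vx_t))/L$. A convex function on $\R$ with $\beta$-Lipschitz derivative satisfies
$\ell(v)-\ell(u)\le\ell'(v)(v-u)-(\ell'(v)-\ell'(u))^2/(2\beta)$. Therefore
\begin{equation}\label{eq:sm}
\Reg\le L\sum_tg_t\big(f^*(\vx_t)-\hat y_t\big)-\frac{L^2}{2\beta}\|g-g^\circ\|^2 .
\end{equation}
Since $\Delta\le T/16$, we have $\rho_*\ge4\Delta$ and $T\Delta/4\le\rho_*^2\le T\Delta$. Call a level \emph{low} if $\rho_k\le8\rho_*$, and \emph{high} if $\rho_k\ge16\rho_*$.

\emph{The good event.} Take the event of Lemma~\ref{lem:test}, and apply Lemma~\ref{lem:sample} twice. For the reserve use $r=n$ and center $0$, with notation $\hat\nu,\epsilon_k$, so that \eqref{eq:err} holds. For the features placed directly in the pool use $r=n'$ and center $g^\circ$, with notation $\hat\nu',\epsilon_k'$. The low levels have $\sum\rho_k^2\le\frac43\cdot64\rho_*^2\le86T\Delta$, so
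\begin{equation}\label{eq:err2}
\sum_{k\text{ low}}\rho_k^2\epsilon_k'\le\frac{86\lambda T\Delta}{n'}+d_I+\frac14\le\frac{\Delta^2}2+d_I,
\qquad d_I:=\frac{\lambda^2T\|g-g^\circ\|_I^2}{n'} .
\end{equation}

On these events, at most $9n$ reserve features are created in a round. Apply \eqref{eq:track} to the first $\lfloor9n\rfloor$ created in each round, and apply \eqref{eq:chern} to the number selected in each round. Except with a further probability $(18nT+T)e^{-\lambda}\le\delta/2$, every reserve counter stays within $\rho_*$ of its true sum, and each round selects at most $18n\cdot3\lambda T/\rho_*^2+\lambda$ reserve features. The total failure probability is below $\delta$.

We now show that $\frac43E_I\ge\Delta^2-d_I$ in every complete phase.

\emph{Case 1: fewer than $J$ promotions occur.} Consider a reserve feature with $q\ge16\rho_*$. It is promoted no later than the first round in which its true sum reaches $5\rho_*$. Up to its promotion, that sum is at most $5\rho_*+1\le6\rho_*$. Its running maximum in the pool is therefore at least $q-6\rho_*\ge q/2$, and it contributes at least $q^2/n$ to $E_I$. By \eqref{eq:Q}, and then \eqref{eq:low}, \eqref{eq:signal}, \eqref{eq:err} and \eqref{eq:err2},
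\begin{align*}
\tfrac43E_I&\ge\sum_{k\text{ low}}\rho_k^2\,\hat\nu'(q\ge\rho_k)+\sum_{k\text{ high}}\rho_k^2\,\hat\nu(q\ge\rho_k)\\
&\ge2\Delta^2-\big(\tfrac12\Delta^2+d_I\big)-\tfrac12\Delta^2=\Delta^2-d_I .
\end{align*}

\emph{Case 2: $J$ promotions occur.} Every promoted feature has $q\ge3\rho_*$, so $\hat\nu(q\ge3\rho_*)\ge100\Delta^2/\rho_*^2$. By \eqref{eq:up} and \eqref{eq:err}, $\nu(q\ge\rho_*)\ge49\Delta^2/\rho_*^2$. The threshold $\rho=\rho_*/4$ belongs to a low level, and $3\rho\le\rho_*$. Hence \eqref{eq:low} and \eqref{eq:err2} give
\[
\tfrac43E_I\ge\rho^2\hat\nu'(q\ge\rho)\ge\tfrac{49}{32}\Delta^2-\tfrac12\Delta^2-d_I\ge\Delta^2-d_I .
\]

\emph{Regret and cost.} The pool coefficients sum to at most $9+4\cdot9=45$, so Lemma~\ref{lem:det} applies with $C_0=45$. The phases are disjoint, and the choice of $n'$ gives
\[
LU\,\frac{273}\Delta\sum_Id_I\le\frac{273}{600}\cdot\frac{L^2}\beta\|g-g^\circ\|^2 .
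\]
The negative term in \eqref{eq:sm} absorbs this quantity. Since $45\eta=91\cdot720/\Delta$, the regret bound follows.

The pool has at most $9n'+J$ members, and $J\le1600\lambda^2T/\Delta+1$. The reserve costs $\gO(\lambda^3T^2/\Delta^3+\lambda)$ evaluations per round. Lemma~\ref{lem:test}(c) accounts for the probes. \qed

\section{Proof of Theorem~\ref{th:lower}}\label{ap:lower}
Let $D_0=256T$ and $d=ND_0$. Index the coordinates by pairs $(i,j)$, and take inputs in $\{0,d^{-1/2}\}^d$, so that $\|\vx\|\le1$. Define
\[
\kappa_i(\vx,\vx')=\frac1{D_0}\sum_{j=1}^{D_0}\cos\big(\pi\sqrt d\,(x_{ij}-x'_{ij})\big),\qquad
\chi_{ij}(\vx)=\cos(\pi\sqrt d\,x_{ij})\in\{\pm1\}.
\]
On these inputs a feature of $\kappa_i$ equals $\chi_{ij}(\vx)\cos b$ for some $j$ and $b$, so evaluating it reveals at most one sign. The function $f_i=\kappa_i(\bm0,\cdot)=D_0^{-1}\sum_j\chi_{ij}$ has norm one. It suffices to bound the expected regret on random data drawn in advance.

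\emph{Part (a).} Put $\varepsilon=1/(4\sqrt D)$. Independently in each round, draw $y_t$ uniformly from $\{\pm\varepsilon\}$. Given $y_t$, draw the signs $\chi_{1j}(\vx_t)$ independently with mean $y_t$. Set all other signs to $1$. Then $\E(f_1(\vx_t)-y_t)^2\le1/D_0\le\varepsilon^2/16$. The expected loss of $f_1$ per round is thus at most $\varepsilon/4$ for the absolute loss and at most $\varepsilon^2/32$ for the Huber loss.

Each sign read contributes at most $\varepsilon\ln\frac{1+\varepsilon}{1-\varepsilon}\le3\varepsilon^2$ to the relative entropy between the observations under $y_t=\varepsilon$ and under $y_t=-\varepsilon$. By the chain rule and Pinsker's inequality, the two laws of $\hat y_t$ are within total variation distance $\sqrt{3D\varepsilon^2/2}\le1/2$. They therefore share a common part of mass at least $1/2$. A nonnegative, even, convex function $\phi$ satisfies $\frac12(\phi(v-\varepsilon)+\phi(v+\varepsilon))\ge\phi(\varepsilon)$ for every $v$, so $\E\phi(\hat y_t-y_t)\ge\phi(\varepsilon)/2$. The expected regret per round is at least $\varepsilon/4$ for the absolute loss and at least $\varepsilon^2/8$ for the Huber loss. This proves (a).

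\emph{Part (b).} Use labels in $\{\pm1\}$ and the loss $-yv+H(\max\{|v|-1,0\})$. Put $\varepsilon=\min\{\frac12,\frac14\sqrt{N/(MT)}\}$. In round $t$, all signs of $\kappa_i$ share one value $\chi_{t,i}$. Under the law $P_0$, all $y_t$ and $\chi_{t,i}$ are independent uniform signs. The law $P_i$ differs only in that $\chi_{t,i}$ has conditional mean $\varepsilon y_t$. Under $P_i$, the expected total loss of $f_i$ is $-\varepsilon T$.

Let $T_i$ count the rounds in which the learner reads $\chi_{t,i}$, so that $\sum_iT_i\le MT$. Under $P_i$, if $\chi_{t,i}$ is not read before the prediction, then $y_t$ is conditionally uniform and the expected loss is nonnegative. Otherwise the conditional mean of $y_t$ is $\pm\varepsilon$, and the expected loss is at least $-\varepsilon-\varepsilon^2/2\ge-\frac54\varepsilon$. Thus
\[
\E_i\Reg\ge\varepsilon T-\tfrac54\varepsilon\,\E_iT_i .
\]
In a round where $\chi_{t,i}$ is read, whichever of $y_t$ and $\chi_{t,i}$ is revealed second contributes $-\frac12\ln(1-\varepsilon^2)\le\varepsilon^2$ to the relative entropy of the observations under $P_0$ with respect to $P_i$. No other observation contributes. Pinsker's inequality gives $\E_iT_i\le\E_0T_i+T\varepsilon\sqrt{\E_0T_i/2}$. Averaging over $i$ and using concavity,
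\[
\frac1N\sum_{i=1}^N\E_iT_i\le\frac{MT}N+T\varepsilon\sqrt{\frac{MT}{2N}}\le\frac T8+\frac T{4\sqrt2}\le\frac{2T}5 .
\]
Some $i$ therefore has $\E_i\Reg\ge\varepsilon T/2$, which proves (b). \qed

\end{document}
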